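\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=1.3in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newcommand{\chgr}{\ensuremath{\operatorname{CHGR}}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\Lc}{\mathcal L}
\newcommand{\zero}{\mathbf 0}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\newpar}[1]{\medskip\noindent\emph{#1}\ }

\begin{document}

\title[Committee Size in Edge-Expansion Interlacing]{Committee Size in Edge-Expansion Interlacing:\\ A Conditional Lower Bound and a Faster Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bielous and Meir score a committee by the \emph{edge-expansion} of the graph it induces on the $n$ voters, and they evaluate a committee of size $k$ in time $2^{O(2^k)}\poly(n)$. We study how far this dependence on $k$ can be improved.
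We reduce 3-SAT with $s$ clauses, in quasi-polynomial time, to evaluating one committee of size $\log_2 s+\log_2\log_2 s+O(1)$, and also to selecting an optimal committee of that size when only one candidate must be left out. Hence time $2^{o(2^k/k)}\poly(n)$ for either task would refute the Exponential Time Hypothesis.
In the other direction, we give a randomized algorithm that replaces the exponent $2^k$ by $2^k/k^{1/25}$ whenever $k\ge(\log\log n)^3$.
In this range the optimal dependence on $k$ is therefore $2^{2^{k-\Theta(\log k)}}$, provided that, for some constant $c$, 3-SAT has no randomized algorithm running in time $2^{O(s/\log^c s)}$.
\end{abstract}

\keywords{Approval-Based Committee Voting, Interlacing, Edge Expansion, Parameterized Complexity}

\maketitle

\section{Introduction}

An elected committee links the voters who support a common member. Dong et al.~\cite{dong} proposed judging committees by these links, which they call \emph{interlacing}, as a way to avoid polarized representation. Bielous and Meir~\cite{bm} observed that counting links or connected pairs overlooks bottlenecks. They proposed the objective \chgr{}, the Cheeger constant of the graph of links.

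This objective is NP-hard even to evaluate. The remedy in~\cite{bm} is to keep the committee small. A committee of size $k$ sorts the voters into at most $2^k$ types, and some optimal cut splits at most one type. Trying all such cuts evaluates the committee in time $2^{O(2^k)}\poly(n)$. Bielous and Meir note that this quickly becomes prohibitive, and they turn to one-dimensional preferences, where there are few types.

It is not clear that the cost is inherent for general preferences. The graph on types is a subgraph of one fixed, highly structured graph, and the weight of each edge is the product of two multiplicities. An algorithm might exploit this to reach an exponent such as $2^{k/2}$, which would double the feasible committee size.

In this paper we show that any such algorithm would solve 3-SAT in time $2^{s^{1-\Omega(1)}}$ on formulas with $s$ clauses. We also show that the enumeration is not optimal: unless $k$ is very small compared with $n$, a factor $k^{\Omega(1)}$ can be removed from its exponent.

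\subsection{Related work}

\newpar{Clique covers.}
A committee graph is a graph given together with a cover of its edges by $k$ cliques. Cygan, Pilipczuk and Pilipczuk~\cite{cpp} showed that \emph{finding} such a cover takes time $2^{2^{\Omega(k)}}$ under the Exponential Time Hypothesis (ETH). Alon~\cite{alon} covered the complement of any bounded-degree graph on $\nu$ vertices by $O(\log\nu)$ cliques. With the simple padding in Lemma~\ref{lem:pad}, his result already gives an ETH lower bound of $2^{2^{ck}}$ for \chgr{}, with a small constant $c>0$. Our bound has $c=1-o(1)$ and determines the order of the lower-order term. For the related parameter multi-clique-width, Bergougnoux, Chekan and Kratsch~\cite{bck} rule out time $f(k)n^{2^{o(k)}}$ for Max-Cut under ETH. We know of no earlier improvement on the enumeration of~\cite{bm} for general preferences.

\newpar{Embeddings in the hypercube.}
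Benjamini, Kalifa and Tzalik~\cite{bkt} proved that the $k$-cube has every graph with at most $c2^k/k$ edges and no isolated vertices as a minor. Hogan et al.~\cite{hogan} shortened the proof and showed that the bound is tight. We follow their scheme of routing a permutation one coordinate at a time. Our embedding must also be induced and closed under complementation.

\newpar{Algorithmic tools.}
Our algorithm uses three standard ideas: submodular uncrossing, the halving algorithm from mistake-bounded learning~\cite{little}, and branching on variables that occur in many constraints, as in the container method (see~\cite{zamir}).

\subsection{Our contribution}

Our main result, Theorem~\ref{thm:red}, is a reduction from 3-SAT with $s$ clauses to committees of size $\log s+\log\log s+O(1)$. Under ETH it excludes time $2^{o(2^k/k)}\poly(n)$, both for evaluation and for selection among $k+1$ candidates. Kumabe~\cite{kumabe} reports two recent manuscripts, which we have not examined, that claim to refute ETH. Like Kumabe, we therefore state the result as a transfer of running times, which needs no hypothesis. We also give a reduction in the opposite direction. Together they show that, for $n\le 2^{k^3}$, evaluating a committee is at least as hard as 3-SAT with $\Theta(2^k/k)$ clauses and no harder than 3-SAT with $2^k\poly(k)$ clauses, up to quasi-polynomial overhead.

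The reduction uses a constant fraction of all $2^k$ ballots. No bounded-degree graph without isolated vertices can be represented on that many ballots by disjointness alone, since the set-pair inequality of Bollob\'as~\cite{boll} limits it to $O(2^k/\sqrt k)$ vertices. We avoid this limit by making the multiplicity of a ballot grow geometrically with its size.

Our second result, Theorem~\ref{thm:alg}, is an unconditional randomized algorithm whose exponent is $O(2^k/k^{1/25})$ when $k\ge(\log\log n)^3$. This range contains the hard instances. Under a hypothesis implied by randomized ETH, the best improvement on the enumeration in this range is thus equivalent to removing $\Theta(\log k)$ seats from the committee (Corollary~\ref{cor:tight}).

\section{Preliminaries}

Logarithms are to base $2$ and $[k]=\{1,\dots,k\}$. The $k$-cube $Q_k$ has the subsets of $[k]$, or equivalently the bit strings of length $k$, as vertices. The complement of $A$ is $\bar A$, and $\square$ denotes the Cartesian product of graphs.

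\subsection{Committees and expansion}

An election has $n$ voters, $m$ candidates and a committee size $k$. Each voter approves a set of candidates. In the graph $G_C$ of a committee $C$, two voters are adjacent if they approve a common member of $C$. Let $\partial S$ be the set of edges leaving a voter set $S$. The score of $C$ is
\[
\chgr(C)=\min_{1\le |S|\le n/2}\frac{|\partial S|}{|S|}.
\]
It is positive exactly when $G_C$ is connected. \emph{Evaluation} is the task of computing $\chgr(C)$, and \emph{selection} is the task of finding a committee of size $k$ with maximum score.

\newpar{Types.}
The \emph{type} of a voter is the set of members of $C$ that she approves. We identify $C$ with $[k]$. We use two facts from~\cite[Section~5.3]{bm}: some set $S$ attaining the minimum splits at most one type, and consequently evaluation takes time $2^{O(2^k)}\poly(n,m)$.

\newpar{Conflicts.}
Two voters \emph{conflict} if their types are disjoint. Let $D(S)$ be the number of conflicting pairs with exactly one voter in $S$, and let $D^*(C)=\max_S D(S)$. Then
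\begin{equation}\label{eq:boundary}
|\partial S|=|S|\,(n-|S|)-D(S).
\end{equation}

\begin{example}[Running example]
Let $k=3$. Take $M$ voters of each type of size one and $M^2$ voters of each type of size two. Each pair of complementary types has $M^3$ conflicts, and each pair of singleton types has $M^2$. A cut can separate all three complementary pairs, but only two of the three singleton pairs. Hence $D^*=3M^3+2M^2$.
\end{example}

\subsection{Hypotheses}

We measure a 3-CNF formula by its number $s$ of clauses. By the sparsification lemma~\cite{ipz}, ETH implies that 3-SAT cannot be solved in time $2^{o(s)}$. The randomized version of ETH therefore implies the following statement.

\begin{quote}
\textbf{(H)} For some constant $c>0$, no bounded-error randomized algorithm solves 3-SAT in time $2^{O(s/\log^c s)}$.
\end{quote}

\section{Structural Properties}

We first show that the score can measure the maximum cut of the conflicts. We then show that this maximum cut can encode the maximum cut of any subcubic graph with about $2^k/k$ vertices.

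\subsection{From expansion to conflicts}

\begin{lemma}[Padding]\label{lem:pad}
Take an election with $n_1\ge1$ voters, and add voters who approve every candidate until there are $n=4n_1^2$ voters. If every voter approves a member of $C$, then
\[
\chgr(C)=\frac n2-\frac{2D^*(C)}{n}.
\]
\end{lemma}

\begin{proof}
The new voters have no conflicts, so $D^*(C)$ is attained by a set of size $n/2$. By~\eqref{eq:boundary}, the expansion of $S$ is $n-|S|-D(S)/|S|$. Its minimum over sets of size $n/2$ is the claimed value, which is at most $n/2$.

Smaller sets have expansion at least $n/2$. If $n_1^2\le|S|\le n/2-1$, this follows from $D(S)\le n_1^2$. If $|S|<n_1^2$, then $D(S)\le n_1|S|$, and the expansion is at least $3n_1^2-n_1\ge n/2$.
\end{proof}

\subsection{Encoding a graph in the ballots}

For a path $P$ in $Q_k$, let $|P|$ be its number of edges and let $\bar P$ be the path formed by the complements of its vertices.

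\begin{theorem}[Embedding]\label{thm:embed}
Let $\Gamma$ be a graph with $\nu\ge2$ vertices and maximum degree at most $3$, with its edges oriented arbitrarily. In polynomial time one can compute $k=\log\nu+\log\log\nu+O(1)$, a set $H_v\subseteq[k]$ for each vertex $v$, and a path $P_e$ in $Q_k$ from $H_u$ to $\bar H_v$ for each edge $e=(u,v)$, with the following properties.
\begin{enumerate}
\item The $2\nu$ sets $H_v,\bar H_v$ are distinct. The interiors of the paths $P_e,\bar P_e$ are nonempty, are pairwise disjoint, and avoid these sets.
\item Let $\F$ consist of these sets and all vertices of these paths. Then $\emptyset\notin\F$, and the only edges of $Q_k$ inside $\F$ are the edges of the paths.
\end{enumerate}
\end{theorem}

\newpar{Proof idea.}
We divide the coordinates into a clock, an address and a $16$-bit tag. The clock runs along an induced cycle of length $O(\log\nu)$ on which complementation is a half turn. During one half turn, each path changes its address from one end of its edge to the other, one coordinate at a time. The tag records a few parities, which keeps distinct paths at distance at least two. The full proof is in Appendix~\ref{app:embed}.

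\begin{proposition}\label{prop:weights}
Let $\F$ be as in Theorem~\ref{thm:embed} and let $M=3^k$. For every $A\in\F$ create $M^{|A|}$ voters with ballot $A$, and let $C=[k]$. Then
\[
\Bigl\lfloor \frac{D^*(C)}{M^{k-1}}\Bigr\rfloor=\frac{M|\F|}{2}+\sum_e|P_e|-|E(\Gamma)|+\operatorname{maxcut}(\Gamma).
\]
\end{proposition}

\begin{proof}
Voters of one type do not conflict with each other, and they conflict with the same other voters. Moving all of them to their better side does not decrease $D$. So $D^*(C)$ is attained by a coloring $\chi:\F\to\{0,1\}$ of the types. Its value is the sum of $M^{|A|+|B|}$ over the unordered disjoint pairs $\{A,B\}$ with $\chi(A)\ne\chi(B)$.

There are fewer than $M$ unordered disjoint pairs. The value is therefore $\alpha M^k+\beta M^{k-1}+\gamma$, where $\alpha$ counts separated complementary pairs, $\beta<M$ counts separated disjoint pairs with $|A|+|B|=k-1$, and $0\le\gamma<M^{k-1}$. An optimal coloring maximizes first $\alpha$ and then $\beta$. In particular $\chi(\bar A)\neq\chi(A)$ for all $A\in\F$, and $\alpha=|\F|/2$.

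A disjoint pair $\{A,B\}$ with $|A|+|B|=k-1$ corresponds to the two complementary cube edges $\{A,\bar B\}$ and $\{\bar A,B\}$. The pair is separated exactly when these edges are monochromatic. By Theorem~\ref{thm:embed}, exactly one of the two lies on a path $P_e$. Hence $\beta$ is the number of monochromatic edges on the paths $P_e$.

Once the colors $\chi(H_v)$ are fixed, the interiors of the paths $P_e$ can be colored independently. For $e=(u,v)$, the ends of $P_e$ have equal colors exactly when $\chi(H_u)\ne\chi(H_v)$. In that case all $|P_e|$ edges can be monochromatic, and otherwise the maximum is $|P_e|-1$. So the largest $\beta$ is $\sum_e|P_e|-|E(\Gamma)|+\operatorname{maxcut}(\Gamma)$.
\end{proof}

\newpar{Running example (continued).}
The six types form a hexagon in $Q_3$. A coloring that separates complementary types leaves at most two of the three pairs of opposite edges monochromatic. This is the coefficient of $M^2$ found above.

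\section{Complexity}

\subsection{Hardness for bounded committee size}

\begin{theorem}\label{thm:red}
Given a 3-CNF formula with $s$ clauses, one can construct in time $2^{O(\log^2 s)}$ either of the following elections, each with committee size $k=\log s+\log\log s+O(1)$ and $n=2^{O(k^2)}$ voters.
\begin{enumerate}
\item An election with $m=k$, together with a threshold $\rho$, such that the formula is satisfiable if and only if the only committee has score at most $\rho$.
\item An election with $m=k+1$ and a unique optimal committee, which contains a designated candidate if and only if the formula is satisfiable.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with a standard reduction to Max-Cut. Replace each clause $a\vee b\vee c$ by the not-all-equal constraints $(a,b,y)$ and $(\neg y,c,z)$. Here $y$ is a new variable for this clause and $z$ is one new variable shared by all clauses. This preserves satisfiability. Create a triangle for each constraint, with one vertex per literal. For each variable create a path with two vertices per occurrence. Join the triangle vertex of the $j$th occurrence to path vertex $2j-1$ if the occurrence is positive, and to path vertex $2j$ otherwise. The resulting graph $\Gamma$ has $18s$ vertices and maximum degree $3$. The formula is satisfiable exactly when some cut misses only one edge per triangle, that is, when $\operatorname{maxcut}(\Gamma)\ge|E(\Gamma)|-2s$.

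Apply Theorem~\ref{thm:embed} and Proposition~\ref{prop:weights} to $\Gamma$. We obtain $n_0\le(1+3^k)^k$ voters with nonempty ballots in $[k]$, whose conflicts have maximum cut $D_0$. We also obtain a positive integer $\theta=2^{O(k^2)}$ such that the formula is satisfiable exactly when $D_0\ge\theta$. Lemma~\ref{lem:pad} gives the first election, with $\rho=n/2-2\theta/n$.

For the second election, add candidates $\mathsf a$ and $\mathsf b$, and let the committee size be $k+1$. Put $K=8(k+1)n_0$ and $Y=K^2\theta-K^2/2$. The voters are:
\begin{itemize}
\item $K$ copies of each of the $n_0$ voters, who now also approve $\mathsf a$;
\item $Y$ voters with ballot $[k]\cup\{\mathsf b\}$;
\item $k+1$ special voters, with ballots $\{1\},\dots,\{k\}$ and $\{\mathsf a,\mathsf b\}$.
\end{itemize}
Pad this election as in Lemma~\ref{lem:pad}. A committee that omits some $i\in[k]$ isolates a special voter and scores $0$. The other two committees, $C_{\mathsf a}=[k]\cup\{\mathsf a\}$ and $C_{\mathsf b}=[k]\cup\{\mathsf b\}$, induce connected graphs. By Lemma~\ref{lem:pad}, the one with the smaller $D^*$ is optimal.

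Under either committee, the special voters have at most $\xi=(k+1)(Kn_0+k+1)<K^2/2$ conflicts with copies and with each other. The remaining conflicts under $C_{\mathsf b}$ are those among the copies. The remaining conflicts under $C_{\mathsf a}$ are the $Y$ conflicts between the voter $\{\mathsf a,\mathsf b\}$ and the second group. Thus
\[
K^2D_0\le D^*(C_{\mathsf b})\le K^2D_0+\xi,\qquad Y\le D^*(C_{\mathsf a})\le Y+\xi .
\]
If $D_0\ge\theta$, then $D^*(C_{\mathsf a})<D^*(C_{\mathsf b})$. If $D_0\le\theta-1$, then $D^*(C_{\mathsf b})<D^*(C_{\mathsf a})$. So $\mathsf a$ is the designated candidate.
\end{proof}

\begin{corollary}\label{cor:lower}
Suppose that evaluation, or selection with $m=k+1$, can be done in time $2^{\phi(k)}\poly(n,m)$ on elections with $n\le2^{k^3}$. Then 3-SAT can be solved in time
\begin{enumerate}
\item $2^{o(s)}$, if $\phi(k)=o(2^k/k)$;
\item $2^{O(s/\log^c s)}$, if $\phi(k)=O(2^k/k^{c+1})$ for a constant $c>0$;
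\item $2^{O((s\log s)^\alpha)}$, if $\phi(k)=O(2^{\alpha k})$ for a constant $\alpha>0$.
\end{enumerate}
The same holds for randomized algorithms. In particular, under ETH neither task can be done in time $2^{o(2^k/k)}\poly(n,m)$.
\end{corollary}

\begin{proof}
The elections of Theorem~\ref{thm:red} have $2^k=\Theta(s\log s)$, and $n\le 2^{k^3}$ for large $s$. So 3-SAT can be solved in time $2^{\phi(k)+O(\log^2s)}$.
\end{proof}

By the third item, the dependence on $k$ must be doubly exponential as soon as 3-SAT requires time $2^{s^{\Omega(1)}}$. The next result shows that, for $n\le2^{k^3}$, faster algorithms for 3-SAT also carry over to evaluation.

\begin{proposition}\label{prop:converse}
Evaluation reduces, in time $2^{O(k)}\poly(n,m)$, to $O(n^3)$ instances of 3-SAT with $O(2^k(k+\log n)\log n)$ clauses each. Hence, for every $\alpha\in(0,1]$, 3-SAT can be solved in time $2^{s^{\alpha+o(1)}}$ if and only if evaluation on elections with $n\le2^{k^3}$ can be done in time $2^{2^{(\alpha+o(1))k}}\poly(n,m)$.
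\end{proposition}

\begin{proof}
Let $n_A$ be the number of voters of type $A$, and describe $S$ by the numbers $s_A\in\{0,\dots,n_A\}$ of them that it contains. Then $|S|=\sum_As_A$ and
\[
D(S)=\sum_A s_A\sum_{B\subseteq\bar A}(n_B-s_B).
\]
Summing over one coordinate at a time, as in Yates's method~\cite{yates}, gives all the inner sums with $O(k2^k)$ additions. A further $2^k$ multiplications and additions give $D(S)$. All numbers have $O(\log n)$ bits. So for each $j\le n/2$ and $b\le n^2$, a circuit of the stated size tests whether $|S|=j$ and $D(S)\ge b$. Convert each circuit to 3-CNF with one variable per gate. By~\eqref{eq:boundary}, the answers determine the score. The equivalence follows from this reduction and Theorem~\ref{thm:red}.
\end{proof}

\subsection{Beating the enumeration of types}

\begin{theorem}\label{thm:alg}
For $k\ge2$ and $n\ge4$, a randomized algorithm evaluates a committee correctly with probability at least $2/3$ in time $2^{O(\phi)}\poly(n,m)$, where
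\[
\phi=2^k\cdot\frac{(\log\log n)^{1/4}\log^3k}{k^{1/8}}.
\]
In particular, $\phi=O(2^k/k^{1/25})$ when $k\ge(\log\log n)^3$. Selection takes $\binom mk$ times as long, up to a polynomial factor.
\end{theorem}

\newpar{Proof idea.}
Almost every type has about $k/2$ members. Two such types that are disjoint cover nearly all of the committee, so they usually cover a small random subset $I$ of it. The conflicts that cover $I$ form a bipartite graph with small components. On that graph nearly optimal cuts can be uncrossed. As a result, for a random conflict we can name a side that almost certainly does not contain both of its types. Each such prediction is a two-literal constraint on the optimal cut. A type that occurs in many constraints can be branched on cheaply, and wrong predictions are rare enough to be enumerated. The full proof is in Appendix~\ref{app:alg}.

\begin{corollary}\label{cor:tight}
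Assume \textup{(H)}. There are constants $c_2>c_1>0$ such that, on elections with $k\ge(\log\log n)^3$, randomized evaluation is possible in time $2^{O(2^{k-c_1\log k})}\poly(n,m)$ and impossible in time $2^{O(2^{k-c_2\log k})}\poly(n,m)$. The same holds for selection with $m=k+1$.
\end{corollary}

\begin{proof}
Take $c_1=1/25$ and $c_2=c+1$, with $c$ as in (H). Apply Theorem~\ref{thm:alg} and Corollary~\ref{cor:lower}, noting that $n\le2^{k^3}$ implies $k\ge(\log\log n)^3$ for large $k$.
\end{proof}

\section{Discussion}

For exact computation on general preferences, the algorithm of Bielous and Meir is close to the best one can hope for. Under (H), a better algorithm can gain only logarithmically many seats. Theorem~\ref{thm:alg} achieves a gain of this order when $k\ge(\log\log n)^3$.

Two gaps remain. The first is the power of $k$ that can be removed from the exponent. Our embedding cannot be made more economical. If $\Gamma$ is a cubic expander with every edge subdivided once, then $\Gamma$ is bipartite and $\F$ contains a subdivision of the expander. By~\cite[Theorem~3.1]{hogan}, the value of $k$ in Theorem~\ref{thm:embed} is then optimal up to an additive constant. A stronger lower bound would need a different encoding.

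The second gap concerns very large electorates. The enumeration is polynomial for $k\le\log\log n$, and our algorithm improves on it for $k\ge(\log\log n)^3$. We do not know whether time $2^{o(2^k)}\poly(n,m)$ is possible throughout the range in between.

Finally, the hard elections have scores that differ only slightly. Our lower bound concerns exact computation and does not limit constant-factor approximation.

\appendix

\section{Proof of the Embedding Theorem}\label{app:embed}

We use two known facts.
\begin{itemize}
\item[(F1)] Every permutation of $\{0,1\}^q$ is a composition of $2q-1$ permutations, each of which changes only one fixed coordinate. The factors can be found in time $2^{O(q)}$ by bipartite matching (\cite{benes}; see \cite[Lemma~2.1]{hogan}).
\item[(F2)] There is a constant $\lambda>0$ such that every $Q_p$ with $p\ge2$ has an induced cycle of length at least $\lambda2^p$~\cite{woj}.
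\end{itemize}

\subsection{Routing}

Write the vertices of $\{0,\dots,L\}\,\square\,Q_q\,\square\,Q_{16}$, where the first factor is a path, as $(j,x,\tau)$. We call $j$ the \emph{layer}, $x$ the \emph{address} and $\tau$ the \emph{tag}. The all-zero and all-one tags are $\zero$ and $\one$. The parity of an address is the parity of its number of ones.

\begin{lemma}\label{lem:route}
Let $L\ge12q$, and let $(x_e,x'_e)$ be pairs of addresses. Suppose that the $x_e$ are distinct and of one parity, and that the same holds for the $x'_e$. Then one can compute in time $2^{O(q)}\poly(L)$ vertex-disjoint paths, called \emph{wires}, from $(1,x_e,\zero)$ to $(L-1,x'_e,\one)$. The wires lie in layers $1,\dots,L-1$, they meet layers $1$ and $L-1$ only in their ends, and their union induces no further edges.
\end{lemma}

\begin{proof}
Extend $x_e\mapsto x'_e$ to a permutation and apply (F1). This gives addresses $x_e=x_e^0,x_e^1,\dots,x_e^{2q-1}=x'_e$. For each $t$ the addresses $x_e^t$ are distinct, and $x_e^{t-1},x_e^t$ differ at most in a coordinate $i_t$ that does not depend on $e$. For $1\le t\le 2q-1$, let $\tau_e^t$ be the unit vector of $Q_{16}$ indexed by the four bits
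\[
\bigl(t\bmod2,\ \ \text{parity of }x_e^{t-1},\ \ \text{parity of }x_e^{t},\ \ \text{coordinate $i_t$ of }x_e^{t-1}\bigr).
\]

A \emph{move} gives each wire a shortest path in $Q_q\,\square\,Q_{16}$, possibly a single vertex, that starts at its current position. The paths of different wires must be at distance at least two. We use the following moves.

\emph{First move.} Every wire changes its tag from $\zero$ to $\tau_e^1$. The addresses are distinct and of one parity, so they are at distance at least two.

\emph{Round $t$.} Every wire goes from $(x_e^{t-1},\tau_e^t)$ to $(x_e^t,\tau_e^t)$. Different unit tags are at distance two. If two wires have the same tag, their starting addresses are distinct, have the same parity and agree in coordinate $i_t$. These addresses therefore differ in at least two other coordinates.

\emph{Between rounds $t$ and $t+1$.} The wires at even addresses change their tags along $\tau_e^t,\zero,\tau_e^{t+1}$, while the others wait. In a second move the wires at odd addresses do the same. Addresses of equal parity are at distance at least two. Now take wires $e,f$ at addresses of opposite parity. Both $\tau_e^t$ and $\tau_e^{t+1}$ record the parity of $x_e^t$, and tags of consecutive rounds differ. So $\{\tau_e^t,\tau_e^{t+1}\}$ and $\{\tau_f^t,\tau_f^{t+1}\}$ are disjoint, and in each move only one of the two wires visits $\zero$. The two wires thus always differ in both address and tag.

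\emph{Last move.} Every wire changes its tag to $\one$ along a shortest path. The addresses again have one parity.

There are $6q-3$ moves. Place the paths of move $j$ in layer $2j$ and their starting points in layer $2j-1$. Place the final positions in every layer from $12q-5$ to $L-1$. Shortest paths are induced, and different wires are not adjacent within a layer. An edge between consecutive layers joins two copies of the same position, so it is an edge of a wire.
\end{proof}

\subsection{The clock}

\begin{lemma}\label{lem:clock}
In time $2^{O(q)}$ one can find $p=\log q+O(1)$, a number $L$ with $12q\le L=O(q)$, and an induced cycle $c_0,\dots,c_{2L-1}$ in $Q_p$ such that $c_{j+L}=\bar c_j$ for $0\le j<L$.
\end{lemma}

\begin{proof}
Let $p-4$ be the least dimension of a cube that has an induced path $R$ with $12q$ edges. By (F2), $2^{p}=\Theta(q)$, so exhaustive search finds $R$ in time $2^{O(q)}$. Let $R$ run from $a$ to $b$, and let $R'$ be a shortest path from $b$ to $\bar a$.

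In $Q_4$, the sets $o_j=[j]$ and $o_{j+4}=\bar o_j$, for $0\le j\le3$, form an induced $8$-cycle. Take the vertices
\[
R\times\{o_0\},\qquad (b,o_1),\qquad R'\times\{o_2\},\qquad(\bar a,o_3),
\]
in this order, followed by their complements in the same order. They form a cycle of the required length. Each $o_j$ with $j$ odd carries a single vertex, and each $o_j$ with $j$ even carries an induced path. Hence the cycle is induced.
\end{proof}

\subsection{Assembly}

\begin{proof}[Proof of Theorem~\ref{thm:embed}]
Put $q=\lceil\log\nu\rceil+4$, take $p$ and $L$ from Lemma~\ref{lem:clock}, and let $k=p+q+16$. The map $(j,x,\tau)\mapsto(c_j,x,\tau)$ identifies the product of a $2L$-cycle, $Q_q$ and $Q_{16}$ with an induced subgraph of $Q_k$. Complementation acts on it by $(j,x,\tau)\mapsto(j+L,\bar x,\bar\tau)$.

Give the vertices $v$ of $\Gamma$ distinct even addresses $y_v$ whose first three coordinates are zero. For each edge $e$ at $v$, obtain a \emph{port} $y_{v,e}$ by flipping one of these three coordinates, using different coordinates for different edges. Each $y_v$ forms an induced star with its ports, and different stars are at distance at least two. All ports are odd.

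Apply Lemma~\ref{lem:route} with $x_e=y_{u,e}$ and $x'_e=\bar y_{v,e}$ for each edge $e=(u,v)$. Let $H_v=(0,y_v,\zero)$, and let $P_e$ be the path
\[
H_u,\quad(0,y_{u,e},\zero),\quad\text{the wire of }e,\quad(L,\bar y_{v,e},\one),\quad\bar H_v .
\]
Layer $0$ of $\F$ consists of the stars, and layers $1,\dots,L-1$ consist of the wires. The other layers are their complements. For $e=(u,v)$, the port $y_{u,e}$ in layer $0$ lies only on $P_e$, and the port $y_{v,e}$ lies only on $\bar P_e$. Layers $1$ and $L-1$ contain only ends of wires, so all edges between layers $0$ and $1$, or between layers $L-1$ and $L$, lie on the paths. By symmetry, $\F$ induces exactly the paths $P_e$ and $\bar P_e$, and their interiors are disjoint.

Finally, $\F$ is not the whole cube. Translate everything modulo $2$ by a point outside $\F$. Translation preserves adjacency and commutes with complementation, and afterwards $\emptyset\notin\F$.
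\end{proof}

\section{Proof of the Algorithmic Theorem}\label{app:alg}

\subsection{Setup}

Put $N=2^k$ and
\[
\ell=\lfloor\log(n+1)\rfloor+1,\quad r=\lceil2\log(k\ell)\rceil,\quad d=\sqrt{2k\ln k},\quad\eps=\frac{rd}k,\quad\psi=\lceil\eps^{-1/4}\rceil .
\]
Since $r=O(\log k\cdot\log\log n)$, it suffices to achieve time $2^{O(N\eps^{1/4}\log^2k)}\poly(n)$ once the types are computed. If $\eps>10^{-4}$, the enumeration of~\cite{bm} does this. So assume $\eps\le10^{-4}$. Note that $\eps\ge1/k$, $d<k$ and $r\le\sqrt k$.

Fix an optimal set $S^*$ that splits at most one type. We guess $|S^*|$, the split type, and the number of its voters in $S^*$. We also guess the side of every other type with fewer than $(k-d)/2$ members. By Hoeffding's inequality there are at most $Ne^{-d^2/(2k)}=N/k$ such types. So there are $2^{N/k}\poly(n)$ guesses. We run the algorithm below for each of them and return the best cut found. From now on, suppose that the guess is correct.

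Let $\T$ be the family of remaining types, and let $w_A\ge1$ be the number of voters of type $A\in\T$. A \emph{conflict} now means a pair $e=\{A,B\}$ of disjoint types in $\T$, and its weight is $w_e=w_Aw_B$. An assignment $x\in\{0,1\}^\T$ places the types with $x_A=1$ in $S$. It is \emph{feasible} if its \emph{mass} $\sum_Aw_Ax_A$ gives $|S|=|S^*|$. By~\eqref{eq:boundary}, the boundary of a feasible $x$ is
\[
f(x)=\sum_{e=\{A,B\}}w_e\,[x_A=x_B]+(\text{an affine function of }x),
\]
with integer coefficients of total absolute value $O(n^2)$. Let $x^*$ be the assignment given by $S^*$. It minimizes $f$ among feasible assignments, and it suffices to find any such minimizer. We say that $x$ \emph{is $b$ on $e$} if $x$ has value $b$ at both ends of $e$.

\newpar{Cells.}
Throughout, $I$ denotes an $r$-element subset of $[k]$. A conflict $\{A,B\}$ is \emph{$I$-good} if $I\subseteq A\cup B$, and \emph{$I$-bad} otherwise. At most $d$ members lie outside $A\cup B$, so
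\begin{equation}\label{eq:bad}
\text{every conflict is $I$-bad for at most an $\eps$ fraction of the sets $I$.}
\end{equation}
An \emph{$I$-cell} is a family $\{A\in\T: A\cap I\in\{J,I\setminus J\}\}$ with $J\subseteq I$. The $I$-cells partition $\T$, and each has at most $2N/2^r\le2N/(k\ell)^2$ types. An $I$-good conflict lies inside one cell, and each $i\in I$ belongs to exactly one of its ends.

We will use the following \emph{cell-by-cell computation}. Suppose we are given up to three functions of $x$, each a sum over the $I$-cells of integer terms of size $\poly(n)$ that depend only on that cell. We may also be given a restriction on $x$ within each cell. Enumerate the assignments of each cell and keep a table of partial sums. This finds all attainable combinations of values, with a witness for each, in time $2^{O(N/k)}\poly(n)$.

\subsection{A process that asks questions about the optimum}

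We first suppose that an oracle answers questions about $x^*$. The process keeps a set $U\subseteq\T$ of undecided types, and it knows $x^*$ outside $U$. Each conflict inside $U$ is \emph{open} or \emph{closed}. A closed conflict $e$ has a label $b\in\{0,1\}$ such that $x^*$ is not $b$ on $e$. A conflict that loses an end from $U$ is no longer open or closed. Let $W$ be the total weight of the open conflicts.

Initially $U=\T$ and all conflicts are open. The process repeatedly applies the first rule that is applicable, and it stops when none is.

\begin{itemize}
\item[\textbf{R1.}] Suppose that some $A\in U$ lies in $\psi$ closed conflicts with the same label $b$. Ask whether $x^*_A=b$, and remove $A$ from $U$. If the answer is yes, the $\psi$ other ends have value $1-b$, so remove them as well.
\item[\textbf{R2.}] Suppose that, for some $I$, the open conflicts inside some $I$-cell weigh more than $W/(k\ell)$. Ask for the values of all undecided types in that cell, and remove them from $U$.
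\item[\textbf{R3.}] Suppose that $W>0$. Draw an open conflict $e$ with probability $w_e/W$. Choose $b\in\{0,1\}$ by the vote described in Section~\ref{app:vote}, and ask whether $x^*$ is $b$ on $e$. If it is not, close $e$ with label $b$. If it is, we call this step a \emph{mistake} and close $e$ with label $1-b$.
\end{itemize}

\begin{lemma}\label{lem:counts}
The following hold for any sequence of answers, truthful or not.
\begin{enumerate}
\item R1 is applied at most $N$ times, and at most $N/\psi$ of its answers are yes.
\item R2 asks for $O(N/k)$ values in total.
\item R3 is applied at most $T:=2\psi N$ times.
\item When the process stops, $f$ can be minimized over the feasible extensions of the decided values in time $2^{2\eps\psi N+O(N/k)}\poly(n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Each application removes a type, and each yes removes more than $\psi$ types.

(2) The integer $W\le n^2$ never increases, and R2 multiplies it by at most $1-1/(k\ell)$. So R2 is applied $O(k\ell^2)$ times, each time to at most $2N/(k\ell)^2$ types.

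(3) A conflict is closed only when R1 does not apply. So at all times every undecided type lies in fewer than $2\psi$ closed conflicts. Charge each conflict that is ever closed to an end that leaves $U$ first, or to either end if both stay. Every type is charged fewer than $2\psi$ times.

(4) At the end all conflicts inside $U$ are closed, so there are at most $\psi N$ of them. By~\eqref{eq:bad}, for some $I$ at most $\eps\psi N$ of them are $I$-bad. Enumerate the values of their ends. After these values are substituted, $f$ is a sum over the $I$-cells, and so is the mass. Apply the cell-by-cell computation.
\end{proof}

\subsection{Predicting labels}

Fix a moment at which R3 is about to be applied, and fix $I$. Let $W_I$ be the weight of the open $I$-bad conflicts, and put $\eta_I=\sqrt{W_I/W+1/k}$.

\begin{lemma}[Prediction]\label{lem:predict}
Suppose we are given the mass of $x^*$ in each $I$-cell, and the values of $x^*$ at the ends of all closed $I$-bad conflicts. Then a deterministic algorithm computes, in time $2^{O(N/k)}\poly(n)$, a bit $b_I(e)$ for each open conflict $e$, such that the open conflicts $e$ on which $x^*$ is $b_I(e)$ have total weight at most $3\eta_IW$.
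\end{lemma}

\begin{proof}
Call $x$ \emph{admissible} if it is feasible and agrees with $x^*$ outside $U$ and at the ends of the closed $I$-bad conflicts. Obtain $g$ from $f$ by deleting the terms of the open $I$-bad conflicts, so that $g\le f\le g+W_I$. After the known values are substituted, $g$ is a constant plus a sum of functions $g_Z$, one for each $I$-cell $Z$. Each $g_Z$ is an affine function plus the terms of the $I$-good conflicts inside $Z\cap U$.

Let $g_0$ be the minimum of $g$ over admissible assignments. Let $\Lc$ be the set of admissible $x$ that satisfy $g(x)\le g_0+W_I$ and have the same mass as $x^*$ in every cell. Since $x^*$ minimizes $f$, we have $x^*\in\Lc$. Say that $x$ and $z$ \emph{clash} on $e$ if one of them is $0$ on $e$ and the other is $1$ on $e$.

\newpar{Claim.} For all $x,z\in\Lc$, the open $I$-good conflicts on which $x$ and $z$ clash have total weight at most $\eta_I^2W$.

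\medskip
Fix $i\in I$. Let $y^+_A=\max(x_A,z_A)$ if $i\in A$, and $y^+_A=\min(x_A,z_A)$ otherwise. Let $y^-=x+z-y^+$. Consider an $I$-good conflict $\{A,B\}$ with $i\in A$, so that $i\notin B$. If $x$ and $z$ agree at one of its ends, then $y^+$ and $y^-$ restrict to $x$ and $z$ on this conflict, in some order. Otherwise $y^+$ restricts to $(1,0)$ and $y^-$ to $(0,1)$. In both cases,
\[
[y^+_A=y^+_B]+[y^-_A=y^-_B]=[x_A=x_B]+[z_A=z_B]-2\,[x,z\text{ clash on }\{A,B\}].
\]
Let $\kappa_Z$ be the weight of the open $I$-good conflicts in $Z$ on which $x$ and $z$ clash. Since $y^++y^-=x+z$, the affine parts cancel, and
\begin{equation}\label{eq:uncross}
g_Z(y^+)+g_Z(y^-)\le g_Z(x)+g_Z(z)-2\kappa_Z .
\end{equation}

The assignments $x$ and $z$ have the same mass in $Z$. So the masses of $y^+$ and $y^-$ in $Z$ differ from it by $\delta_Z$ and $-\delta_Z$, for integers $\delta_Z$ with $\sum_Z|\delta_Z|\le n$. The subset sums of these integers take at most $n+1<2^\ell$ values. Hence, among any $\ell$ cells, two different subsets have the same sum. Their symmetric difference is a nonempty set of cells with signs such that $\sum\pm\delta_Z=0$. Remove such sets repeatedly. This gives signs to all but fewer than $\ell$ cells, with total signed sum zero.

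Define $x'$ and $z'$ as follows. On cells with sign $+$ they equal $y^+$ and $y^-$, respectively. On cells with sign $-$ they equal $y^-$ and $y^+$. On the other cells they equal $x$ and $z$. Both keep the total mass, and both agree with $x$ wherever $x$ and $z$ agree. So both are admissible, and~\eqref{eq:uncross} gives
\[
2g_0\le g(x')+g(z')\le2g_0+2W_I-2\sum_{Z\text{ signed}}\kappa_Z .
\]
The signed cells therefore contribute at most $W_I$. Since R2 does not apply, the other cells contribute at most $\ell\cdot W/(k\ell)=W/k$. This proves the claim.

\medskip
We now assign the bits greedily. Suppose some $z\in\Lc$ is constant on open $I$-good conflicts that have no bit yet and have total weight more than $\eta_IW$. Give each of these conflicts the bit opposite to the value of $z$ on it, and repeat. When no such $z$ exists, give all remaining open conflicts the bit $0$. There are fewer than $1/\eta_I\le\sqrt k$ rounds. The cell-by-cell computation finds $g_0$, and it finds $z$ in each round.

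It remains to bound the weight of the conflicts $e$ on which $x^*$ is $b_I(e)$. If $e$ received its bit from $z$, then $x^*$ and $z$ clash on $e$. By the claim, all rounds together contribute at most $\eta_I^2W/\eta_I=\eta_IW$. The remaining $I$-good conflicts contribute at most $\eta_IW$, because $x^*\in\Lc$ and the greedy procedure has stopped. The $I$-bad conflicts contribute at most $W_I\le\eta_IW$.
\end{proof}

\subsection{The vote}\label{app:vote}

We cannot fix a random $I$ in advance and follow its predictions, because the course of the process would then depend on $I$. Instead we let all choices of $I$ vote.

Put $t=\lceil18\sqrt\eps\,T\rceil\le T$. An \emph{expert} consists of a set $I$, a number in $\{0,\dots,n\}$ for each $I$-cell, a string of $2t$ bits, and a set of at most $t$ \emph{exceptional} indices in $[T]$. The expert treats its numbers as the cell masses of $x^*$. Whenever an $I$-bad conflict is closed, it reads its next two bits as the values of $x^*$ at the two ends. At the $j$th application of R3, it runs the algorithm of Lemma~\ref{lem:predict} on these data. It votes for the resulting bit of $e$ if $j$ is not exceptional, and for the opposite bit otherwise. It votes $0$ if its data are inconsistent or exhausted.

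There are at most $2^a$ experts, where
\[
a=\bigl\lceil k+2^r\ell+2t+t\log(\mathrm eT/t)\bigr\rceil=O(t\log k).
\]
Here we used $T/t\le\sqrt k$, $t\ge N/\sqrt k$ and $2^r\ell\le2^{2\sqrt k}$.

R3 chooses $b$ by majority among the surviving experts, breaking ties arbitrarily. After a mistake, all experts that voted for $b$ are discarded.

\begin{lemma}\label{lem:mistakes}
If the answers are truthful, then with probability at least $2/3$ there are at most $a$ mistakes.
\end{lemma}

\begin{proof}
For the analysis, define $b_I$ at each application of R3 by running Lemma~\ref{lem:predict} on the true data. It depends only on $x^*$ and on the history before $e$ is drawn. Let $X_I$ count the applications of R3 at which $e$ is $I$-bad or $x^*$ is $b_I(e)$ on $e$.

Given the history, an application counts toward $X_I$ with probability at most $W_I/W+3\eta_I$. By~\eqref{eq:bad}, the average of $W_I/W$ over all $I$ is at most $\eps$. By concavity of the square root, the average of this probability is at most $\eps+3\sqrt{\eps+1/k}\le6\sqrt\eps$. So the average of $X_I$ over all $I$ has expectation at most $6\sqrt\eps\,T$. By Markov's inequality, with probability at least $2/3$ some $I$ has $X_I\le t$.

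For this $I$, consider the expert that has the true cell masses, has the true values at the ends of the $I$-bad conflicts in the order they are closed, and has as exceptional indices the steps at which $x^*$ is $b_I(e)$ on $e$. This expert never votes for a bit $b$ such that $x^*$ is $b$ on $e$, so it is never discarded. Each mistake discards at least half of the surviving experts. Hence there are at most $a$ mistakes.
\end{proof}

\subsection{Removing the oracle}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Run the process and branch on every answer, abandoning a branch when it exceeds $a$ mistakes. Each application of R3 uses fresh randomness. At each completed branch apply Lemma~\ref{lem:counts}(4), and keep the best cut found. The truthful branch is distributed exactly as the process with an oracle. By Lemma~\ref{lem:mistakes}, it is completed with probability at least $2/3$, and it then yields a minimizer of $f$. Every other branch yields an actual cut or nothing.

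A branch is determined by the positions of the yes answers to R1, the answers to R2, and the positions of the mistakes. By Lemma~\ref{lem:counts} and $a\ge t$, the number of branches is at most
\[
(\mathrm e\psi)^{N/\psi}\cdot2^{O(N/k)}\cdot2^{O(a\log k)}.
\]
Each branch has $O(T)$ steps. Each step takes time $2^{a+O(N/k)}\poly(n)$, and the final minimization takes time $2^{2\eps\psi N+O(N/k)}\poly(n)$. We have $t=O(\sqrt\eps\,\psi N)=O(\eps^{1/4}N)$ and $\psi=O(k^{1/4})$. The total exponent, including the initial guesses, is therefore
\[
O\Bigl(\frac{N\log k}{\psi}+\frac Nk+t\log^2k+\eps\psi N\Bigr)=O\bigl(N\eps^{1/4}\log^2k\bigr),
\]
as required. If $k\ge(\log\log n)^3$, then $\phi\le2^kk^{-1/24}\log^3k=O(2^k/k^{1/25})$.

For selection, evaluate every committee $O(k\log m)$ times and keep its smallest value. With probability at least $2/3$ all scores are then correct, and we return a committee with the largest score.
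\end{proof}

\end{document}
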